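\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[prop]{Definition}
\newtheorem{exam}[prop]{Example}

\def\A{\mathcal{A}}
\def\N{\mathcal{N}}
\def\X{\mathcal{X}}
\def\M{\mathcal{M}}
\def\hil{\mathcal{H}}
\def\D{\mathcal{D}}
\def\Dw{\mathcal{D}_{\mathrm{w}}}
\def\E{\mathbb{E}}
\def\Td{\mathbb{T}^d}
\def\ii{\mathrm{i}}
\def\ip#1{\langle #1\rangle}
\def\pos#1{\Vert #1\Vert_{\mathrm{pos}}}
\def\re{\operatorname{Re}}

\title{Universal $C^*$-algebra-valued kernels and injectivity\\ on positive operator-valued measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashimoto et al.\ proved that a universal kernel with values in a von Neumann algebra $\A$ has an injective kernel mean embedding (KME) on measures of finite total variation.
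This class excludes many positive operator-valued measures (POVMs), among them all spectral measures with infinite support.
In this paper, we determine exactly when the restriction can be removed.
For a von Neumann subalgebra $\N$ of $\A$, universality implies injectivity on $\N$-valued POVMs if and only if $\N$ is finite and is the range of a conditional expectation on $\A$.
In that case, we obtain a stability inequality with absolute constants.
On the $d$-dimensional torus, we show that universality in $C^r$ implies injectivity on $\A$-valued POVMs if and only if $\A$ is finite or $r>d/2$.
We also extend the equivalence of injectivity and density from matrices to all von Neumann algebras, with the sup norm replaced by suitable seminorms.
\end{abstract}

\section{Introduction}
A kernel mean embedding (KME) represents a measure by a function in a reproducing kernel Hilbert space.
No information is lost when the embedding is injective, and on finite complex measures this happens exactly when the kernel is universal~\citep{SFL}.

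\citet{HIIKKK} generalized the KME to reproducing kernel Hilbert $C^*$-modules (RKHMs), where both the kernel and the measure take values in a von Neumann algebra $\A$.
Their Theorem 5.16 states that universality implies injectivity, and their Proposition 5.15 gives the converse for matrix algebras.
One motivation for this theory is the comparison of positive operator-valued measures (POVMs), which describe quantum measurements; see also \citet{HIK}.
However, both results concern measures whose total variation in the operator norm is finite.
In infinite dimensions, this excludes basic examples such as the position observable, or the Dirac measure that moves along a single curve of functional data.
\citet{MY} recently embedded arbitrary POVMs, but only with scalar kernels.

In this paper, we find the exact extent to which universality implies injectivity without a bound on the total variation.
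The kernel takes values in $\A$, and the measures take values in a von Neumann subalgebra $\N$.
The results can be summarized in three points.

First, the implication holds for $\N$-valued POVMs if and only if $\N$ is finite and there is a conditional expectation from $\A$ onto $\N$ (Theorem~\ref{thm:main}).
For $\N=\A$, this means that $\A$ is finite.
When $\A$ is the algebra of all bounded operators on a Hilbert space, it means that $\N$ is finite and amenable.
Our statement contains Theorem 5.16 of \citet{HIIKKK} as the case $\N=\mathbb{C}1_{\A}$.
The main work lies in the necessity of the condition, which rests on a paradoxical decomposition of the identity (Proposition~\ref{prop:paradox}).

Second, when $\A$ is not finite, the implication can be restored by requiring approximation of derivatives.
On the $d$-dimensional torus, universality in $C^r$ suffices precisely when $r>d/2$ (Theorem~\ref{thm:smooth}).
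At the critical exponent and below, even two spectral measures can have the same embedding.

Third, for every von Neumann algebra we give a density condition that is equivalent to injectivity on the span of all POVMs (Theorem~\ref{thm:equiv}).
For matrices, it reduces to Proposition 5.15 of \citet{HIIKKK}.

The paper proceeds as follows.
Section~\ref{sec:bg} reviews RKHMs and von Neumann algebras.
In Section~\ref{sec:kme}, we extend the KME and state the three theorems.
Section~\ref{sec:mmd} applies the results to the maximum mean discrepancy.
Section~\ref{sec:existing} explains the relation to earlier results and methods, and Section~\ref{sec:concl} concludes.
The longer proofs are in the appendices.

\paragraph{Notations}
Throughout, $\A$ is a von Neumann algebra, $\N$ is a von Neumann subalgebra containing $1_{\A}$, and $\X$ is a locally compact Hausdorff space.
Inner products are linear in the second variable.
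We write $C_0(\X)\otimes\A$ for the finite sums $\sum_jf_ja_j$ with $f_j\in C_0(\X)$ and $a_j\in\A$.
This submodule is dense in $C_0(\X,\A)$.
A scalar function $f$ is identified with $f1_{\A}$, and $\delta_x$ is the $\A$-valued Dirac measure at $x$.

\section{Background}\label{sec:bg}
We recall RKHMs in Subsection~\ref{subsec:rkhm} and the facts about von Neumann algebras that we need in Subsection~\ref{subsec:vn}.

\subsection{Reproducing kernel Hilbert $C^*$-module (RKHM)}\label{subsec:rkhm}
A map $k:\X\times\X\to\A$ is a \emph{positive definite kernel} if every matrix $[k(x_i,x_j)]_{i,j}$ is positive.
Put $\phi(y)=k(\cdot,y)$, and let $\M_{k,0}$ be the module of finite sums $\sum_j\phi(y_j)c_j$ with $c_j\in\A$.
The RKHM $\M_k$ is the completion of $\M_{k,0}$ for the $\A$-valued inner product determined by $\ip{\phi(x),\phi(y)}=k(x,y)$.
Its elements are functions, through $u(x)=\ip{\phi(x),u}$.
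See \citet{HIIKKK} and \citet{Lance} for details.

\begin{defin}[$c_0$-kernel and universality]
A positive definite kernel $k$ is a \emph{$c_0$-kernel} if it is bounded and $\phi(y)\in C_0(\X,\A)$ for all $y$.
It is \emph{universal} if, in addition, $\M_k$ is dense in $C_0(\X,\A)$.
\end{defin}
Since $\Vert u\Vert_\infty\le\sup_x\Vert k(x,x)\Vert^{1/2}\Vert u\Vert_{\M_k}$, universality is also equivalent to the density of $\M_{k,0}$.
Unlike \citet{HIIKKK}, we do not assume that $\M_k$ is a von Neumann module.

\subsection{Von Neumann algebra}\label{subsec:vn}
We use the type decomposition and the comparison of projections as in \citet[Chapter V]{Tak}.
The algebra $\N$ is \emph{finite} if $v^*v=1_{\A}$ implies $vv^*=1_{\A}$ in $\N$.
Examples are $\mathbb{C}^{m\times m}$, $L^\infty(\Omega)$, and the von Neumann algebra of a discrete group.
A finite algebra has a family of normal tracial states whose supports are orthogonal central projections with sum $1_{\A}$.
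Each of its tracial states is determined by its restriction to the center.
An algebra that is not finite has a nonzero properly infinite direct summand.
Such a summand has no tracial state, and it contains $\mathcal{B}(\ell^2)$ as a unital von Neumann subalgebra.
If there is no finite type I summand, the identity is a sum of two equivalent orthogonal projections.

\begin{defin}[Conditional expectation and central state]
A \emph{conditional expectation} is a unital positive linear map $\E:\A\to\N$ with $\E(bac)=b\E(a)c$ for $a\in\A$ and $b,c\in\N$.
A state $\omega$ on $\A$ is \emph{$\N$-central} if $\omega(ba)=\omega(ab)$ for $a\in\A$ and $b\in\N$.
Neither $\E$ nor $\omega$ is required to be normal.
\end{defin}
If $\tau$ is a tracial state on $\N$, then $\tau\circ\E$ is $\N$-central.
We write $\Vert b\Vert_{2,\tau}=\tau(b^*b)^{1/2}$.
To handle arbitrary states, we apply the results of \citet{Araki} and \citet{Ha75} to the bidual $\A^{**}$.

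\begin{prop}[Standard form]\label{prop:standard}
The algebra $\A^{**}$ acts on a Hilbert space $\hil$ equipped with an antiunitary involution $J$ and a cone $\hil_+$ that have the following properties.
\begin{enumerate}
\item The formula $\xi a=Ja^*J\xi$ defines a right action that commutes with the left action.
\item For $\xi,\eta\in\hil_+$ and $a\in\A^{**}$, we have $J\xi=\xi$, $\ip{\eta,\xi}\ge0$, and $a^*\xi a\in\hil_+$.
\item Every state on $\A$ has the form $a\mapsto\ip{\xi,a\xi}$ with $\xi\in\hil_+$.
\item For every $\zeta\in\hil$, there are $\eta\in\hil_+$ and a partial isometry $v\in\A^{**}$ with $\zeta=v\eta$ and $v^*\zeta=\eta$.
\end{enumerate}
\end{prop}

\section{Kernel mean embedding of positive operator-valued measures}\label{sec:kme}
We extend the KME in Subsection~\ref{subsec:def} and study its injectivity in Subsection~\ref{subsec:inj}.

\subsection{Embedding of measures of infinite variation}\label{subsec:def}
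\begin{defin}[Classes of measures]
A map $\mu$ from the Borel sets of $\X$ to $\N_+$ is a \emph{positive $\N$-valued measure} if $\psi\circ\mu$ is a finite Radon measure for every normal state $\psi$.
It is a \emph{POVM} if $\mu(\X)=1_{\A}$, and a POVM whose values are projections is a \emph{spectral measure}.
We denote the complex span of the positive $\N$-valued measures by $\Dw(\X,\N)$.
We denote by $\D(\X,\A)$ the space of $\A$-valued measures $\lambda$ for which there is a finite Radon measure $\sigma$ with $\Vert\lambda(E)\Vert\le\sigma(E)$ for all Borel sets $E$.
\end{defin}
The space $\D(\X,\A)$ is the class of regular measures of finite variation used by \citet{HIIKKK}.
It is contained in $\Dw(\X,\A)$, because $\lambda+\sigma1_{\A}$ is positive when $\lambda$ is self-adjoint.
By the scalar Riesz--Markov theorem, positive $\N$-valued measures correspond to positive linear maps $C_0(\X)\to\N$, and an element of $\Dw(\X,\A)$ is determined by its integrals of functions in $C_0(\X)$.

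\begin{exam}
A spectral measure with infinite support has values of norm $1$ on arbitrarily many disjoint sets, so it is not in $\D(\X,\A)$.
This occurs even for $\A=L^\infty([0,1])$: take a nonconstant continuous curve $x:[0,1]\to\mathbb{R}^d$ and put $\mu(E)(t)=\chi_E(x(t))$.
\end{exam}

We integrate by Riemann sums.
Let $P$ be a finite Borel partition $\{E_i\}$ of $\X$ with chosen points $x_i\in E_i$.
For $\lambda\in\Dw(\X,\A)$ and $v:\X\to\A$, put
\[
\lambda_P=\sum_i\delta_{x_i}\lambda(E_i),\qquad \lambda_P[v]=\sum_i\lambda(E_i)v(x_i).
\]
Partitions are directed by refinement, with no condition on the chosen points.
We write $\lambda[v]$ for the norm limit of $\lambda_P[v]$ when it exists.
For positive $\mu$ and scalar $f$, we have $\Vert\int fd\mu\Vert\le\Vert\mu(\X)\Vert\Vert f\Vert_\infty$.
Hence the limit exists on $C_0(\X)\otimes\A$, and $\lambda[fa]=(\int fd\lambda)a$.

\begin{defin}[KME]\label{def:kme}
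Let $k$ be a $c_0$-kernel.
A measure $\lambda\in\Dw(\X,\A)$ is \emph{$k$-integrable} if the limit
\[
\Phi(\lambda)(y)=\lim_P\sum_ik(y,x_i)\lambda(E_i)
\]
exists in norm for every $y\in\X$.
The function $\Phi(\lambda)$ is the \emph{KME} of $\lambda$.
\end{defin}
Every measure in $\D(\X,\A)$ is $k$-integrable, and on this class $\Phi$ is the embedding of \citet{HIIKKK}.
Put $\lambda^*(E)=\lambda(E)^*$.
Taking adjoints in the definition gives $\lambda^*[\phi(y)c]=\Phi(\lambda)(y)^*c$.
Therefore,
\begin{equation}\label{eq:null}
\Phi(\lambda)=0\quad\Longleftrightarrow\quad\lambda^*[u]=0\ \text{ for all }u\in\M_{k,0}.
\end{equation}
If $\Phi(\lambda)\in\M_k$, the same identity gives $\lambda^*[u]=\ip{\Phi(\lambda),u}$ for $u\in\M_{k,0}$.

For many kernels, integrability is automatic.
\begin{defin}[Admissible kernel]\label{def:adm}
For $v\in C_0(\X,\A)$, let
\begin{equation}\label{eq:pos}
\pos{v}=\sup\bigg\{\Big\Vert\sum_{i=1}^mg_iv(x_i)\Big\Vert\ \bigg|\ m\in\mathbb{N},\ x_i\in\X,\ g_i\in\A_+,\ \sum_{i=1}^mg_i\le1_{\A}\bigg\}.
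\end{equation}
Let $\mathcal{V}$ be the submodule of $C_0(\X,\A)$ consisting of the $\pos{\cdot}$-limits of elements of $C_0(\X)\otimes\A$.
A $c_0$-kernel is \emph{admissible} if $\phi(y)\in\mathcal{V}$ for every $y$.
\end{defin}
We have $\Vert v\Vert_\infty\le\pos{v}$ and $\pos{fa}\le\Vert f\Vert_\infty\Vert a\Vert$.
For $\lambda\in\Dw(\X,\A)$, there is a constant $C_\lambda$ with $\Vert\lambda_P[v]\Vert\le C_\lambda\pos{v}$ for all $P$.
Thus $\lambda[v]$ exists for $v\in\mathcal{V}$, and every $\lambda\in\Dw(\X,\A)$ is integrable for an admissible kernel.
If $\A$ is commutative, then $\pos{v}=\Vert v\Vert_\infty$, and if $\A=\mathbb{C}^{m\times m}$, then $\pos{v}\le m\Vert v\Vert_\infty$.
In these cases, all $c_0$-kernels are admissible.

\subsection{Injectivity and universality}\label{subsec:inj}
The three theorems of this subsection are proved in Appendices~\ref{ap:main}, \ref{ap:smooth}, and~\ref{ap:equiv}, respectively.

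\subsubsection{Injectivity for universal kernels}
The following is our main result.
\begin{thm}[Exact range of the implication from universality to injectivity]\label{thm:main}
The following conditions on $\N\subseteq\A$ are equivalent.
\begin{enumerate}
\item[\rm(a)] $\N$ is finite, and there is a conditional expectation from $\A$ onto $\N$.
\item[\rm(b)] For every $\X$ and every universal kernel $k:\X\times\X\to\A$, the KME is injective on the $k$-integrable measures in $\D(\X,\A)+\Dw(\X,\N)$.
\end{enumerate}
If {\rm(a)} fails, then every infinite second countable $\X$ carries a continuous admissible universal kernel and two distinct $\N$-valued POVMs $\mu,\nu$ with $\Phi(\mu)=\Phi(\nu)$.
For this kernel, $\Phi(\mu_P)$ and $\Phi(\nu_P)$ converge in the norm of $\M_k$.
\end{thm}

\begin{exam}
\begin{enumerate}
\item For $\N=\mathbb{C}1_{\A}$, any state gives a conditional expectation. We recover Theorem 5.16 of \citet{HIIKKK}.
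\item For $\N=\A$, universality implies injectivity on integrable POVMs if and only if $\A$ is finite. It does so for $L^\infty(\Omega)$ and for every type $\mathrm{II}_1$ factor. It does not for $\mathcal{B}(\mathcal{W})$ with $\mathcal{W}$ an infinite dimensional Hilbert space.
\item For $\A=\mathcal{B}(\mathcal{W})$, condition (a) says that $\N$ is finite and amenable (also called injective). For separable $\mathcal{W}$, this means that $\N$ is finite and hyperfinite~\citep{Connes}. The von Neumann algebra of a countable discrete group has this property exactly when the group is amenable.
\end{enumerate}
\end{exam}

The counterexamples come from the following proposition, which is proved in Appendix~\ref{ap:paradox}.
\begin{prop}[Paradoxical decomposition of the identity]\label{prop:paradox}
Assume that $\A$ has no $\N$-central state.
Then, for every $\epsilon>0$, there are $g_1,\ldots,g_m\in\N_+$ and $a_1,\ldots,a_m\in\A$ such that
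\[
\sum_{i=1}^mg_i=1_{\A},\qquad \max_i\Vert a_i\Vert\le\epsilon,\qquad\sum_{i=1}^mg_ia_i=1_{\A}.
\]
\end{prop}
In other words, a uniformly small function can have mean $1_{\A}$.
This allows us to correct the mean of any function by a uniformly small perturbation.

\subsubsection{Injectivity for smooth kernels}
Let $\Td=(\mathbb{R}/2\pi\mathbb{Z})^d$ and $e_n(x)=e^{\ii n\cdot x}$ for $n\in\mathbb{Z}^d$.
For real $r\ge0$, the norm of $C^r(\Td,\A)$ is the sum of the sup norms of the derivatives of order at most $\lfloor r\rfloor$.
If $r$ is not an integer, we add the H\"older constants, with exponent $r-\lfloor r\rfloor$, of the derivatives of order $\lfloor r\rfloor$.

\begin{defin}[$C^r$-universality]
A $c_0$-kernel on $\Td$ is \emph{$C^r$-universal} if $\M_{k,0}\subseteq C^r(\Td,\A)$ and the $C^r$-closure of $\M_{k,0}$ contains every $e_n$.
\end{defin}
The closure then contains all $\A$-valued trigonometric polynomials.
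Thus $C^0$-universality is universality, and the condition becomes stronger as $r$ grows.

\begin{thm}[Critical smoothness]\label{thm:smooth}
\begin{enumerate}
\item If $r>d/2$, every $C^r$-universal kernel on $\Td$ is admissible, and its KME is injective on $\Dw(\Td,\A)$.
\item If $0\le r\le d/2$ and $\N$ is not finite, there are an admissible $C^r$-universal kernel of class $C^\infty$ and two distinct $\N$-valued spectral measures $\mu,\nu$ on $\Td$ with $\Phi(\mu)=\Phi(\nu)\in\M_k$.
\end{enumerate}
\end{thm}
Taking $\N=\A$ in Theorems~\ref{thm:main} and~\ref{thm:smooth} gives the following classification.
\begin{cor}
All $\A$-valued $C^r$-universal kernels on $\Td$ have injective KMEs on their integrable POVMs if and only if $\A$ is finite or $r>d/2$.
\end{cor}

\subsubsection{Equivalence with density}
For a normal state $\omega$ on $\A$, define a seminorm on $\mathcal{V}$ by
\[
\Vert v\Vert_\omega=\sup\Big|\omega\Big(\sum_ig_iv(x_i)\Big)\Big|,
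\]
where the supremum is over the same families as in Eq.~\eqref{eq:pos}.

\begin{thm}[Equivalence of injectivity and density for general $\A$]\label{thm:equiv}
Let $k$ be admissible.
Then $\Phi$ is injective on $\Dw(\X,\A)$ if and only if $\inf_{u\in\M_{k,0}}\Vert f-u\Vert_\omega=0$ for every $f\in C_0(\X)$ and every normal state $\omega$.
\end{thm}
For $\A=\mathbb{C}^{m\times m}$, we have $\Dw(\X,\A)=\D(\X,\A)$.
Each $\Vert\cdot\Vert_\omega$ is then at most $m\Vert\cdot\Vert_\infty$, and the seminorm of the normalized trace is equivalent to $\Vert\cdot\Vert_\infty$.
Hence the theorem reduces to Proposition 5.15 of \citet{HIIKKK}.
In infinite dimensions, both the class of measures and the topology differ from theirs, so the theorem makes no claim about their open converse for $\D(\X,\A)$ and the sup norm.

\section{Application to maximum mean discrepancy}\label{sec:mmd}
The maximum mean discrepancy (MMD) of \citet{HIIKKK} is the $\A$-valued absolute value of $\Phi(\mu)-\Phi(\nu)$.
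Under condition (a), its norm controls the means of scalar test functions, with constants that depend on neither the dimension nor the total variation.

\begin{prop}[Stability]\label{prop:stable}
Assume condition {\rm(a)} of Theorem~\ref{thm:main}.
Let $k$ be a $c_0$-kernel, and let $\mu,\nu$ be $k$-integrable $\N$-valued POVMs with $\Phi(\mu),\Phi(\nu)\in\M_k$.
For every tracial state $\tau$ on $\N$, $f\in C_0(\X)$, and $u\in\M_k$,
\[
\Vert\mu[f]-\nu[f]\Vert_{2,\tau}\le\Vert u\Vert_{\M_k}\Vert\Phi(\mu)-\Phi(\nu)\Vert_{\M_k}+2\Vert f-u\Vert_\infty .
\]
\end{prop}
The proposition follows from the next lemma, which is also used for Theorem~\ref{thm:main}.
\begin{lem}\label{lem:sum}
Let $\omega$ be an $\N$-central state, let $\tau=\omega|_{\N}$, and let $\mu$ be a positive $\N$-valued measure.
For $b\in\N$, $v\in C_0(\X,\A)$, and every partition $P$,
\[
|\omega(b\mu_P[v])|\le\Vert\mu(\X)\Vert\,\Vert b\Vert_{2,\tau}\Vert v\Vert_\infty .
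\]
\end{lem}
\begin{proof}
For $g\in\N_+$ and $a\in\A$, centrality and the Cauchy--Schwarz inequality give
\[
|\omega(bga)|=|\omega(g^{1/2}a\cdot bg^{1/2})|\le\Vert a\Vert\,\tau(g)^{1/2}\tau(bgb^*)^{1/2}.
\]
Take $g=\mu(E_i)$ and $a=v(x_i)$, and sum over $i$.
By the Cauchy--Schwarz inequality for sums, the result is at most $\Vert v\Vert_\infty\tau(\mu(\X))^{1/2}\tau(b\mu(\X)b^*)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
By density, we may assume $u\in\M_{k,0}$.
Put $\lambda=\mu-\nu$, $b=\lambda[f]^*$, and $\omega=\tau\circ\E$.
Writing $f=u+(f-u)$ and applying Lemma~\ref{lem:sum} to $\mu$ and $\nu$, we obtain
\[
|\omega(b\lambda_P[f])|\le\Vert b\Vert_{2,\tau}\big(\Vert\lambda_P[u]\Vert+2\Vert f-u\Vert_\infty\big).
\]
The left side tends to $\Vert b\Vert_{2,\tau}^2$, and $\lambda_P[u]$ tends to $\ip{\Phi(\lambda),u}$.
\end{proof}

The next corollary involves only finite sums.
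It shows that condition (a) does not depend on the integral chosen in Definition~\ref{def:kme}.
\begin{cor}[Convergence in MMD]
Condition {\rm(a)} is equivalent to the following property.
For every $\X$, every universal kernel, and all finitely supported $\N$-valued POVMs $\mu_n,\nu_n$ with $\Vert\Phi(\mu_n)-\Phi(\nu_n)\Vert_{\M_k}\to0$, we have $\mu_n[f]-\nu_n[f]\to0$ $\sigma$-strongly for every $f\in C_0(\X)$.
\end{cor}
\begin{proof}
Under (a), Proposition~\ref{prop:stable} gives convergence in $\Vert\cdot\Vert_{2,\tau}$ for every normal tracial state $\tau$.
On bounded subsets of a finite algebra, this is $\sigma$-strong convergence.
If (a) fails, take $k,\mu,\nu$ from the last part of Theorem~\ref{thm:main}, and take $f$ with $\mu[f]\ne\nu[f]$.
We can choose partitions $P_n$ such that $\Vert\Phi(\mu_{P_n})-\Phi(\nu_{P_n})\Vert_{\M_k}\to0$ and $\mu_{P_n}[f]-\nu_{P_n}[f]\to\mu[f]-\nu[f]$ in norm.
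\end{proof}

\section{Connection with existing results}\label{sec:existing}
\subsection{Connection with kernel methods}
The closest results are those of \citet{HIIKKK}, discussed above.
Universality for vector-valued reproducing kernel Hilbert spaces was studied by \citet{CDTU}.
Universality with derivatives was studied by \citet{SS} for scalar kernels and by \citet{Guella} for operator-valued kernels.
\citet[Theorem 3.6]{MY} show that their covariance embedding, built from a scalar kernel, separates POVMs exactly when it separates probability measures.
A scalar kernel commutes with the values of the measure, so the problem reduces to scalar measures.
The obstruction in Theorem~\ref{thm:main} appears only for operator-valued kernels.

Theorem~\ref{thm:equiv} follows the Hahn--Banach pattern of \citet{SFL}.
Its seminorms are modeled on the noncommutative maximal norms of \citet{Pisier} and \citet{Junge}.

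\subsection{Connection with operator algebras}
The passage from central states to conditional expectations in Lemma~\ref{lem:hyper} is the hypertrace argument of \citet{Connes}; see \citet{Ha85} for algebras with a center.
We include its proof for completeness.
Lemma~\ref{lem:pinch} adapts the method of repeatedly refining a partition of unity due to \citet{Popa}.
To reach Proposition~\ref{prop:paradox}, we convert its conclusion into a lower bound for a total variation, and then make the bound uniform over all states.

For Theorem~\ref{thm:smooth}, the estimate in part 1 is the dyadic argument behind Bernstein's theorem on absolutely convergent Fourier series.
In dimension one, it is known that H\"older continuity of order greater than $1/2$ gives integrability against spectral measures; see, for example, \citet[Lemma 3.1]{CS}.
Part 2 uses the classical splitting of a free product according to the first letter, as in \citet{Powers}.

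\section{Conclusions and future works}\label{sec:concl}
We characterized the inclusions $\N\subseteq\A$ for which universal kernels identify $\N$-valued POVMs of arbitrary variation, and showed that the same condition governs convergence in MMD.
For algebras that are not finite, we found that the critical smoothness on $\Td$ is $d/2$.

Two questions remain for a finite $\N$ that is not the range of a conditional expectation.
We do not know whether the critical smoothness is again $d/2$; our results give failure at $r=0$ and injectivity for $r>d/2$.
We also do not know whether the two measures in the counterexample can always be taken to be spectral.

\appendix
\section{Proofs of Proposition~\ref{prop:paradox} and Theorem~\ref{thm:main}}\label{ap:main}
\subsection{Proof of Proposition~\ref{prop:paradox}}\label{ap:paradox}
We first prove three lemmas.
The space $\hil$ is that of Proposition~\ref{prop:standard}.
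Call a projection $p\in\N$ a \emph{divisor} if $1_{\A}$ is a finite orthogonal sum of projections equivalent to $p$ in $\N$.
A \emph{halving} of $p$ is a decomposition $p=q+q'$ into orthogonal projections that are equivalent in $\N$.
The two halves of a divisor are divisors.

\begin{lem}\label{lem:corner}
Assume that $\A$ has no $\N$-central state, and let $p$ be a divisor.
Then $p\A p$ has no $p\N p$-central state, and $p$ has a halving.
\end{lem}
\begin{proof}
The inclusion $\N\subseteq\A$ is isomorphic to $M_m(p\N p)\subseteq M_m(p\A p)$ for some $m$.
A $p\N p$-central state $\psi$ would give the $\N$-central state $[a_{ij}]\mapsto m^{-1}\sum_i\psi(a_{ii})$.
This proves the first assertion.

By that assertion, it suffices to prove the second for $p=1_{\A}$.
We show that $\N$ has no finite type I summand.
Otherwise, there are a nonzero central projection $z$ of $\N$ and a divisor $q$ of $\N z$ such that $q\N q$ is commutative.
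Extend a character of $q\N q$ to a state $\psi$ on $q\A q$.
The Cauchy--Schwarz inequality gives $\psi(ba)=\psi(b)\psi(a)=\psi(ab)$ for $b\in q\N q$.
As above, we obtain an $\N z$-central state $\psi'$ on $z\A z$.
Then $a\mapsto\psi'(zaz)$ is $\N$-central, a contradiction.
\end{proof}

\begin{lem}\label{lem:pinch}
Assume that $\A$ has no $\N$-central state.
For $\xi\in\hil$ and $\delta>0$, there are orthogonal projections $p_1,\ldots,p_m\in\N$ with sum $1_{\A}$ and $\sum_i\Vert p_i\xi p_i\Vert^2\le\delta$.
\end{lem}
\begin{proof}
We show that every divisor $p$ has a halving such that
\begin{equation}\label{eq:halve}
\Vert q\xi q\Vert^2+\Vert q'\xi q'\Vert^2\le(1-2^{-12})\Vert p\xi p\Vert^2 .
\end{equation}
The lemma follows by iteration, starting from $1_{\A}$.
Put $\zeta=p\xi p$.
If $\zeta=0$, any halving works, so assume $\zeta\neq0$.

For $b\in p\N p$, put $\Delta(b)=\Vert b\zeta-\zeta b\Vert$.
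This is a seminorm with $\Delta(p)=0$ and $\Delta(bc)\le\Vert b\Vert\Delta(c)+\Delta(b)\Vert c\Vert$.
Let $\kappa$ be the supremum of $\Delta(q-q')$ over all halvings of $p$.
By Lemma~\ref{lem:corner}, we can write $p\N p=M_2(\mathcal{Q})$, with matrix units $e_{ij}$.
The element $e_{11}-e_{22}$ comes from a halving.
So does $s_w=we_{12}+w^*e_{21}$ for each unitary $w\in\mathcal{Q}$, since it is unitarily conjugate to $e_{11}-e_{22}$.
Hence $\Delta(e_{11})\le\kappa/2$ and $\Delta(we_{12})=\Delta(e_{11}s_w)\le3\kappa/2$.
The real and imaginary parts of a contraction $c\in\mathcal{Q}$ are each an average of two unitaries, so $\Delta(ce_{12})\le3\kappa$.
The identities
\[
ce_{11}=(ce_{12})s_1,\qquad ce_{22}=s_1(ce_{12}),\qquad ce_{21}=s_1(ce_{12})s_1
\]
bound $\Delta$ on the other three entries by $4\kappa$, $4\kappa$, and $5\kappa$.
Thus $\Delta(b)\le16\kappa$ for every contraction $b\in p\N p$.

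Suppose that $\kappa\le\Vert\zeta\Vert/32$.
Then the closed convex hull of the vectors $b\zeta b^*$, with $b$ unitary in $p\N p$, lies within distance $\Vert\zeta\Vert/2$ of $\zeta$.
Its unique element $\zeta_0\in p\hil p$ of least norm is nonzero and satisfies $b\zeta_0b^*=\zeta_0$ for all such $b$.
For $a\in p\A p$, it follows that
\[
\ip{\zeta_0,bab^*\zeta_0}=\ip{\zeta_0b^*,a\zeta_0b^*}=\ip{\zeta_0,a\zeta_0}.
\]
After normalization, this is a $p\N p$-central state, contrary to Lemma~\ref{lem:corner}.

Hence some halving satisfies $\Vert\zeta-s\zeta s\Vert=\Delta(s)>\Vert\zeta\Vert/32$, where $s=q-q'$.
The parallelogram law gives
\[
\Vert q\xi q\Vert^2+\Vert q'\xi q'\Vert^2=\tfrac14\Vert\zeta+s\zeta s\Vert^2=\Vert\zeta\Vert^2-\tfrac14\Vert\zeta-s\zeta s\Vert^2,
\]
which proves Eq.~\eqref{eq:halve}.
\end{proof}

\begin{lem}\label{lem:var}
Let $\omega=\ip{\xi,\cdot\,\xi}$ be a state on $\A$, with $\xi\in\hil_+$.
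For orthogonal projections $p_1,\ldots,p_m\in\A$ with sum $1_{\A}$,
\[
\Big(\sum_i\Vert p_i\xi p_i\Vert^2\Big)\Big(\sum_i\Vert\omega(p_i\,\cdot)\Vert_{\A^*}\Big)^2\ge1 .
\]
\end{lem}
\begin{proof}
Fix a projection $p$.
By Proposition~\ref{prop:standard}, write $\xi p=v\eta$ with $\eta\in\hil_+$ and $v^*\xi p=\eta$.
Then $\Vert\eta\Vert^2=\Vert\xi p\Vert^2=\Vert p\xi\Vert^2=\omega(p)$.
The sesquilinear form $B(a,b)=\ip{\eta,a^*\xi b}$ on $\A^{**}$ is positive semidefinite, since $a^*\xi a\in\hil_+$.
We have
\[
B(v,p)=\Vert\eta\Vert^2=\omega(p),\qquad B(p,p)\le\omega(p)^{1/2}\Vert p\xi p\Vert .
\]
The normal extension of a functional to $\A^{**}$ has the same norm, so
\[
B(v,v)=\ip{\xi p,\xi v}=\ip{Jp\xi,Jv^*\xi}=\overline{\ip{\xi,pv^*\xi}}\le\Vert\omega(p\,\cdot)\Vert_{\A^*}.
\]
The inequality $|B(v,p)|^2\le B(p,p)B(v,v)$ now yields
\[
\omega(p)\le\big(\Vert p\xi p\Vert^2\big)^{1/3}\Vert\omega(p\,\cdot)\Vert_{\A^*}^{2/3}.
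\]
Sum over $p=p_1,\ldots,p_m$, and apply H\"older's inequality with exponents $3$ and $3/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:paradox}]
Let $\mathcal{C}$ be the set of finite sums $\sum_ig_ia_i$ with $g_i\in\N_+$, $\sum_ig_i=1_{\A}$, and $\Vert a_i\Vert\le1$.
It is convex, as we see by concatenating two sums after rescaling their weights.
For every state $\omega$ and all projections $p_i\in\N$ with sum $1_{\A}$,
\[
\sup_{c\in\mathcal{C}}\re\omega(c)\ge\sum_i\Vert\omega(p_i\,\cdot)\Vert_{\A^*}.
\]
By Lemmas~\ref{lem:pinch} and~\ref{lem:var}, this supremum is therefore infinite for every state.

Let $\mathcal{O}$ be the set of self-adjoint $h\in\A$ with spectrum in $(1/\epsilon,\infty)$.
It is open and convex in the self-adjoint part of $\A$.
Suppose it is disjoint from $\re\mathcal{C}$.
The Hahn--Banach theorem gives a nonzero bounded self-adjoint functional $\omega$ with $\sup_{\re\mathcal{C}}\omega\le\inf_{\mathcal{O}}\omega$.
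Since $\omega$ is bounded below on $\mathcal{O}=\mathcal{O}+\A_+$, it is positive.
Normalizing it gives a state with $\sup_{\mathcal{C}}\re\omega\le1/\epsilon$, a contradiction.

Hence there is $c=\sum_ig_ia_i\in\mathcal{C}$ with $\re c\ge\epsilon^{-1}1_{\A}$.
In a faithful representation, both $c$ and $c^*$ are bounded below by $1/\epsilon$.
Thus $c$ is invertible and $\Vert c^{-1}\Vert\le\epsilon$.
The required decomposition is $1_{\A}=\sum_ig_i(a_ic^{-1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We need two more lemmas.
The first locates a summand to which Proposition~\ref{prop:paradox} applies.
\begin{lem}\label{lem:hyper}
If condition {\rm(a)} fails, then $\N$ has a nonzero central projection $z$ such that $z\A z$ has no $\N z$-central state.
\end{lem}
\begin{proof}
Suppose there is no such $z$.
Then each nonzero central projection of $\N$ has value $1$ under some $\N$-central state on $\A$.
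In particular, every nonzero summand of $\N$ has a tracial state, so $\N$ is finite.

The restrictions of the $\N$-central states to the center $\mathcal{Z}$ of $\N$ form a weak$^*$ compact convex set $K$.
For self-adjoint $h\in\mathcal{Z}$, consider the spectral projections near the top of its spectrum.
They show that $\sup_{\psi\in K}\psi(h)$ is the maximum of that spectrum.
By the Hahn--Banach theorem, $K$ contains all states of $\mathcal{Z}$.
Since tracial states are determined on $\mathcal{Z}$, each tracial state of $\N$ extends to an $\N$-central state.

Let $\tau$ be a normal tracial state with support $z$, and let $\omega$ be such an extension.
For $0\le a\le1_{\A}$ and $b\in\N_+$, we have $0\le\omega(ab)=\omega(b^{1/2}ab^{1/2})\le\tau(b)$.
The Radon--Nikodym theorem for $\tau$ gives a unique $\E_\tau(a)\in\N z$ such that $\omega(ab)=\tau(\E_\tau(a)b)$ for all $b\in\N$, and $0\le\E_\tau(a)\le z$.
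By uniqueness and centrality, $\E_\tau$ extends to a positive $\N$-bimodule map on $\A$ with $\E_\tau(1_{\A})=z$.
Summing these maps over a family of traces whose supports are orthogonal with sum $1_{\A}$ gives a conditional expectation.
Thus (a) holds.
\end{proof}

The second lemma builds a kernel from prescribed functions.
\begin{lem}\label{lem:kernel}
Let $u_1,u_2,\ldots\in C_0(\X)\otimes\A$ satisfy $\sum_j\pos{u_j}^2<\infty$.
Then $k(x,y)=\sum_ju_j(x)u_j(y)^*$ is a continuous admissible $c_0$-kernel with the following properties.
\begin{enumerate}
\item For every POVM $\mu$, the net $\Phi(\mu_P)$ converges in $\M_k$, and $\Phi(\mu)=\sum_ju_j\,\mu[u_j]^*$.
\item Each $u_j$ is a uniform limit of elements of $\M_{k,0}$ of the form $\sum_lu_lc_l$ with $\Vert\sum_lc_l^*c_l\Vert\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\ell^2(\A)$ be the Hilbert module of sequences $(c_j)$ for which $\sum_jc_j^*c_j$ converges in norm.
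The map $\mathbf{u}(x)=(u_j(x)^*)_j$ belongs to $C_0(\X,\ell^2(\A))$, and $k(x,y)=\ip{\mathbf{u}(x),\mathbf{u}(y)}$.
Hence $k$ is a continuous $c_0$-kernel, and $\phi(y)\mapsto\mathbf{u}(y)$ extends to an isometric module map $\M_k\to\ell^2(\A)$.
The series for $\phi(y)$ converges in $\pos{\cdot}$, so $k$ is admissible.

The isometry sends $\Phi(\mu_P)$ to $(\mu_P[u_j]^*)_j$.
The $j$-th coordinate converges and has norm at most $\pos{u_j}$.
Thus the net converges in $\ell^2(\A)$, which proves the first property.

For the second, fix $\delta>0$.
The set $\mathbf{u}(\X)$ is totally bounded, so it has a finite $\delta$-net $\mathbf{u}(y_1),\ldots,\mathbf{u}(y_m)$.
Define positive adjointable operators on $\ell^2(\A)$ by
\[
\Theta_i=\mathbf{u}(y_i)\ip{\mathbf{u}(y_i),\cdot\,},\qquad\Theta=\sum_i\Theta_i,\qquad R=\delta^2(\Theta+\delta^2)^{-1}.
\]
Then $0\le R\le1$ and $\Vert R\mathbf{u}(y_i)\Vert^2=\Vert R\Theta_iR\Vert\le\Vert R\Theta R\Vert\le\delta^2/4$.
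It follows that $\Vert R\mathbf{u}(x)\Vert\le3\delta/2$ for all $x$.
Let $\mathbf{e}_j$ be the $j$-th unit vector, and put $\mathbf{c}=(1-R)\mathbf{e}_j$.
This vector has norm at most $1$ and lies in the range of $\Theta$.
Therefore $u=\ip{\mathbf{u}(\cdot),\mathbf{c}}=\sum_lu_lc_l$ belongs to $\M_{k,0}$.
Finally, $u_j(x)-u(x)=\ip{R\mathbf{u}(x),\mathbf{e}_j}$ has norm at most $3\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(Sufficiency) Assume (a), and let $k$ be universal.
Let $\lambda$ be a $k$-integrable measure in $\D(\X,\A)+\Dw(\X,\N)$ with $\Phi(\lambda)=0$.
Write $\lambda^*=\lambda_0+\lambda_1$, where $\lambda_1\in\Dw(\X,\N)$ and $\Vert\lambda_0(E)\Vert\le\sigma(E)$ for a finite Radon measure $\sigma$.

Let $\tau$ be a tracial state on $\N$, let $\omega=\tau\circ\E$, and let $b\in\N$.
By Lemma~\ref{lem:sum}, the functionals $v\mapsto\omega(b\lambda^*_P[v])$ on $C_0(\X,\A)$ are bounded uniformly in $P$.
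By Eq.~\eqref{eq:null}, they tend to zero on the dense subspace $\M_{k,0}$, and hence everywhere.
Thus $\tau(b\,\E(\lambda^*[f]))=0$ for $f\in C_0(\X)$.
Since $\N$ is finite and $b,\tau$ are arbitrary, $\E(\lambda^*[f])=0$.
This means that $\lambda_1[f]=-\E(\lambda_0[f])$, and so $\Vert\lambda^*[f]\Vert\le2\int|f|d\sigma$.

Applying normal functionals and the scalar Riesz--Markov theorem, we obtain $\Vert\lambda(E)\Vert\le2\sigma(E)$ for all $E$.
The maps $v\mapsto\lambda_P^*[v]$ are therefore uniformly bounded on $C_0(\X,\A)$.
The same density argument now gives $\lambda^*[f]=0$ for all $f$.
Hence $\lambda=0$.

\medskip
(Necessity) Assume that (a) fails.
It suffices to prove the last part of the theorem.
Take $z$ from Lemma~\ref{lem:hyper}.
For each $n\ge1$, Proposition~\ref{prop:paradox} applied to $\N z\subseteq z\A z$ gives finitely many $g_{n,i}\in(\N z)_+$ and $a_{n,i}\in z\A z$ with
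\[
\sum_ig_{n,i}=z,\qquad\Vert a_{n,i}\Vert\le4^{-n},\qquad\sum_ig_{n,i}a_{n,i}=z .
\]
An infinite Hausdorff space has infinitely many pairwise disjoint nonempty open sets.
Choose points $x_0$ and $x_{n,i}$ in distinct sets of such a family.
Choose $f_{n,i}\in C_0(\X)$, supported in the set containing $x_{n,i}$, with $0\le f_{n,i}\le1$ and $f_{n,i}(x_{n,i})=1$.
Define distinct $\N$-valued POVMs by
\[
\mu=\delta_{x_0}(1_{\A}-z)+\sum_{n\ge1}2^{-n}\sum_i\delta_{x_{n,i}}g_{n,i},\qquad\nu=\delta_{x_0}.
\]
The map $Tv=\mu[v]-\nu[v]$ is $\A$-linear from $C_0(\X)\otimes\A$ to $z\A$.
The functions $w_n=2^n\sum_if_{n,i}a_{n,i}$ satisfy $Tw_n=z$ and $\Vert w_n\Vert_\infty\le2^{-n}$.
Consequently, for $f\in C_0(\X)$, the functions
\begin{equation}\label{eq:correct}
f-w_n\,Tf
\end{equation}
belong to the null space of $T$ and converge uniformly to $f$.

Let $f$ range over a countable dense subset of $C_0(\X)$.
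Enumerate the functions~\eqref{eq:correct}, and multiply them by positive scalars, to obtain a sequence $u_j$ with $\pos{u_j}\le2^{-j}$.
Let $k$ be the kernel of Lemma~\ref{lem:kernel}.
The uniform closure of $\M_{k,0}$ is a submodule containing every $u_j$.
It therefore contains $C_0(\X)$, and hence equals $C_0(\X,\A)$.
Thus $k$ is universal.
Since $\mu[u_j]=\nu[u_j]$ for all $j$, Lemma~\ref{lem:kernel} also shows that $\Phi(\mu_P)$ and $\Phi(\nu_P)$ have the same limit in $\M_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}\label{ap:smooth}
In this appendix, $C$ denotes constants that depend only on $r$ and $d$.

\begin{proof}[Proof of part 1]
Represent $\A$ faithfully on a Hilbert space $\mathcal{W}$, and let $w\in\mathcal{W}$ be a unit vector.
Let $v\in C^r(\Td,\A)$ have Fourier coefficients $\hat v(n)$, and put $m=\lceil r\rceil-1$.
Apply Parseval's identity to the difference of $\partial_l^mv(\cdot)w$ with step $2^{-j}$ in the $l$-th coordinate.
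For $j\ge0$, this gives
\[
\sum_n|e^{\ii2^{-j}n_l}-1|^2\,|n_l|^{2m}\,\Vert\hat v(n)w\Vert^2\le C2^{-2j(r-m)}\Vert v\Vert_{C^r}^2 .
\]
If $2^j\le|n_l|<2^{j+1}$, then $|e^{\ii2^{-j}n_l}-1|\ge2\sin(1/2)$.
Let $\Lambda_j=\{n\mid2^j\le\max_l|n_l|<2^{j+1}\}$.
Summing over $l$, we obtain
\[
\sum_{n\in\Lambda_j}\Vert\hat v(n)w\Vert^2\le C2^{-2jr}\Vert v\Vert_{C^r}^2 .
\]
Put $v_j=\sum_{n\in\Lambda_j}e_n\hat v(n)$.
If $\mu$ is positive and $\mu(\Td)\le1_{\A}$, then $\Vert\mu[e_n]\Vert\le1$.
As $|\Lambda_j|\le C2^{jd}$, the Cauchy--Schwarz inequality gives
\[
\Vert\mu[v_j]w\Vert\le\sum_{n\in\Lambda_j}\Vert\hat v(n)w\Vert\le C2^{j(d/2-r)}\Vert v\Vert_{C^r}.
\]
Since $r>d/2$, the series $\hat v(0)+\sum_jv_j$ converges in $\pos{\cdot}$.
Its sum is $v$, by uniqueness of Fourier coefficients.
Hence $v\in\mathcal{V}$ and $\pos{v}\le C\Vert v\Vert_{C^r}$.

It follows that a $C^r$-universal kernel is admissible.
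If $\Phi(\lambda)=0$, then Eq.~\eqref{eq:null} gives
\[
\Vert\lambda^*[e_n]\Vert=\Vert\lambda^*[e_n-u]\Vert\le C_{\lambda^*}C\Vert e_n-u\Vert_{C^r}
\]
for every $u\in\M_{k,0}$.
Thus $\lambda^*[e_n]=0$ for all $n$, and $\lambda=0$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $z$ be a nonzero central projection of $\N$ with $\N z$ properly infinite.
Let $G=\mathbb{Z}^d*\mathbb{Z}^d$ be the free product, and regard $\mathcal{B}(\ell^2(G))$ as a von Neumann subalgebra of $\N z$ with identity $z$.
Denote by $U_n$ and $V_n$ the left translations by $n$ in the first and second free factors.
The spectral theorem gives projection-valued measures $\mu',\nu'$ on $\Td$ with $\mu'[e_n]=U_n$ and $\nu'[e_n]=V_n$.
Put
\[
\mu=\mu'+\delta_0(1_{\A}-z),\qquad\nu=\nu'+\delta_0(1_{\A}-z),\qquad Tv=\mu[v]-\nu[v].
\]
Then $\mu$ and $\nu$ are distinct spectral measures, and $T(e_na)=(U_n-V_n)a$.

Let $q'$ be the projection onto the span of the reduced words whose first letter is in the first factor, and let $q=z-q'$.
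Consider the four families
\[
(U_{-n}q)_{n\ne0},\qquad(V_{-n}q')_{n\ne0},\qquad(V_nU_{-n}q)_{n\ne0},\qquad(U_nV_{-n}q')_{n\ne0}.
\]
Each consists of partial isometries $S_n$ with mutually orthogonal ranges, since the first letter of a word in the range determines $n$.
Hence each satisfies
\begin{equation}\label{eq:orth}
\Big\Vert\sum_n\beta_nS_n\Big\Vert\le\Big(\sum_n|\beta_n|^2\Big)^{1/2}
\end{equation}
for finitely supported scalar coefficients.

For a positive integer $R$, let $L_R=\sum_{0<|n|\le R}|n|^{-d}$, so that $L_R\to\infty$.
Put $\beta_n=|n|^{-d}/L_R$ for $0<|n|\le R$, and $\beta_n=0$ otherwise.
Then $\sum_n\beta_n=1$ and $\sum_n|n|^d\beta_n^2=1/L_R$.
Define
\[
\tilde w_R=\sum_n\beta_ne_n\,(U_{-n}q-V_{-n}q').
\]
Apply Eq.~\eqref{eq:orth} to the derivatives of $\tilde w_R$ and to their differences, using $|e_n(x)-e_n(y)|\le2(|n||x-y|)^\alpha$ for $0<\alpha<1$.
Since $2r\le d$, we obtain
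\[
\Vert\tilde w_R\Vert_{C^r}\le C\Big(\sum_n|n|^{2r}\beta_n^2\Big)^{1/2}\le CL_R^{-1/2}.
\]
On the other hand, expanding the products gives
\[
T\tilde w_R=z-\sum_n\beta_n(V_nU_{-n}q+U_nV_{-n}q').
\]
By Eq.~\eqref{eq:orth}, $\Vert T\tilde w_R-z\Vert\le2L_R^{-1/2}$.
For large $R$, the element $T\tilde w_R$ is therefore invertible in $z\A z$, with inverse of norm at most $2$.
The trigonometric polynomials $w_R=\tilde w_R(T\tilde w_R)^{-1}$ satisfy $Tw_R=z$ and $\Vert w_R\Vert_{C^r}\to0$.

The functions $e_n-w_R\,Te_n$ lie in the null space of $T$, and tend to $e_n$ in $C^r$ as $R\to\infty$.
Enumerate and rescale them to obtain a sequence $u_j$ with $\pos{u_j}\le2^{-j}$ and $\Vert u_j\Vert_{C^j}\le2^{-j}$.
Then $\sum_j\Vert u_j\Vert_{C^m}<\infty$ for every integer $m$.
The kernel of Lemma~\ref{lem:kernel} is thus of class $C^\infty$, is admissible, and satisfies $\Phi(\mu)=\Phi(\nu)\in\M_k$.

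It remains to check $C^r$-universality.
The approximants of $u_j$ in Lemma~\ref{lem:kernel} converge uniformly and are bounded in every $C^m$.
Their Fourier coefficients therefore converge, and are uniformly $O(|n|^{-m})$ for every $m$.
By dominated convergence, the approximants converge in $C^r$.
Hence the $C^r$-closure of $\M_{k,0}$ contains every $u_j$, and so it contains every $e_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:equiv}}\label{ap:equiv}
\begin{proof}
($\Leftarrow$) Let $\Phi(\lambda)=0$.
Since $\lambda^*$ is a linear combination of positive measures of total mass at most $1_{\A}$, there is $C$ with $|\omega(\lambda^*[v])|\le C\Vert v\Vert_\omega$ for $v\in\mathcal{V}$.
Take $v=f-u$ with $u\in\M_{k,0}$, and use Eq.~\eqref{eq:null}.
We obtain $\omega(\lambda^*[f])=0$ for all $f$ and all normal states $\omega$, so $\lambda=0$.

\medskip
($\Rightarrow$) Suppose the infimum is positive for some $f$ and $\omega$.
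By the Hahn--Banach theorem, there is a linear functional $F$ on $\mathcal{V}$ with
\[
|F(v)|\le\Vert v\Vert_\omega,\qquad F|_{\M_{k,0}}=0,\qquad F(f)\ne0 .
\]
The positive measures with $\mu(\X)\le1_{\A}$ correspond to the positive contractions $C_0(\X)\to\A$.
These form a compact convex set for pointwise ultraweak convergence.
On this set, $\mu\mapsto\omega(\mu[v])$ is continuous for $v\in C_0(\X)\otimes\A$, and by uniform approximation also for $v\in\mathcal{V}$.
Hence the functionals $v\mapsto\omega(\mu[v])$ form a convex set $K$ that contains $0$ and is compact for pointwise convergence on $\mathcal{V}$.

The set $L=K-K+\ii K-\ii K$ is also compact and convex.
For every $v\in\mathcal{V}$,
\[
\sup_{F'\in L}\re F'(v)\ge\sup_{F'\in K}\big(|\re F'(v)|+|\operatorname{Im}F'(v)|\big)\ge\Vert v\Vert_\omega\ge\re F(v).
\]
The separation theorem gives $F\in L$.
Thus $F(v)=\omega(\lambda[v])$ for some $\lambda\in\Dw(\X,\A)$.

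Let $s$ be the support projection of $\omega$.
For $u\in\M_{k,0}$, we have $\omega(\lambda[u]\lambda[u]^*)=F(u\,\lambda[u]^*)=0$, and so $s\lambda[u]=0$.
The measure $\rho=\lambda^*s$ belongs to $\Dw(\X,\A)$, because every positive $\mu$ satisfies
\[
\mu s=\frac14\sum_{j=0}^3\ii^j(s+\ii^j1_{\A})^*\mu\,(s+\ii^j1_{\A}).
\]
Since $\rho^*=s\lambda$, Eq.~\eqref{eq:null} gives $\Phi(\rho)=0$.
However, $\omega(\rho^*[f])=F(f)\ne0$.
Therefore $\Phi$ is not injective.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Araki(1974)]{Araki} H. Araki. Some properties of modular conjugation operator of von Neumann algebras and a non-commutative Radon--Nikodym theorem with a chain rule. \emph{Pacific J. Math.}, 50:309--354, 1974.
\bibitem[Carmeli et al.(2010)]{CDTU} C. Carmeli, E. De Vito, A. Toigo, and V. Umanit\`a. Vector valued reproducing kernel Hilbert spaces and universality. \emph{Anal. Appl.}, 8:19--61, 2010.
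\bibitem[Chattopadhyay and Sinha(2014)]{CS} A. Chattopadhyay and K. B. Sinha. Trace formula for two variables. arXiv:1402.0792, 2014.
\bibitem[Connes(1976)]{Connes} A. Connes. Classification of injective factors. \emph{Ann. of Math.}, 104:73--115, 1976.
\bibitem[Guella(2020)]{Guella} J. C. Guella. Operator valued positive definite kernels and differentiable universality. arXiv:2003.11199, 2020.
\bibitem[Haagerup(1975)]{Ha75} U. Haagerup. The standard form of von Neumann algebras. \emph{Math. Scand.}, 37:271--283, 1975.
\bibitem[Haagerup(1985)]{Ha85} U. Haagerup. Injectivity and decomposition of completely bounded maps. In \emph{Lecture Notes in Math.} 1132, pages 170--222. Springer, 1985.
\bibitem[Hashimoto et al.(2021)]{HIIKKK} Y. Hashimoto, I. Ishikawa, M. Ikeda, F. Komura, T. Katsura, and Y. Kawahara. Reproducing kernel Hilbert $C^*$-module and kernel mean embeddings. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:2101.11410.
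\bibitem[Hashimoto et al.(2024)]{HIK} Y. Hashimoto, M. Ikeda, and H. Kadri. $C^*$-algebraic machine learning: Moving in a new direction. arXiv:2402.02637, 2024.
\bibitem[Junge(2002)]{Junge} M. Junge. Doob's inequality for non-commutative martingales. \emph{J. Reine Angew. Math.}, 549:149--190, 2002.
\bibitem[Lance(1995)]{Lance} E. C. Lance. \emph{Hilbert $C^*$-Modules}. Cambridge University Press, 1995.
\bibitem[Mayer and Yun(2026)]{MY} P. N. Mayer and H. Yun. Kernel embedding for operator-valued measures and its application to quantum tomography. arXiv:2605.25146, 2026.
\bibitem[Pisier(1998)]{Pisier} G. Pisier. Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps. \emph{Ast\'erisque}, 247, 1998.
\bibitem[Popa(1981)]{Popa} S. Popa. On a problem of R. V. Kadison on maximal abelian $*$-subalgebras in factors. \emph{Invent. Math.}, 65:269--281, 1981.
\bibitem[Powers(1975)]{Powers} R. T. Powers. Simplicity of the $C^*$-algebra associated with the free group on two generators. \emph{Duke Math. J.}, 42:151--156, 1975.
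\bibitem[Simon-Gabriel and Sch\"olkopf(2018)]{SS} C.-J. Simon-Gabriel and B. Sch\"olkopf. Kernel distribution embeddings: Universal kernels, characteristic kernels and kernel metrics on distributions. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem[Sriperumbudur et al.(2011)]{SFL} B. K. Sriperumbudur, K. Fukumizu, and G. R. G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. \emph{J. Mach. Learn. Res.}, 12:2389--2410, 2011.
\bibitem[Takesaki(1979)]{Tak} M. Takesaki. \emph{Theory of Operator Algebras I}. Springer, 1979.
\end{thebibliography}

\end{document}
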